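# On the gain from fixing vertices in semidefinite relaxations of maximum k-section

Claude

*Autonomous unpublished manuscript*

**Abstract** De Klerk, Pasechnik, Sotirov and Dobre (Math Program 136:253–278, 2012) strengthened the Karisch–Rendl bound for maximum $k$-section by fixing one vertex. We determine how much can be gained by fixing $t$ vertices. For a graph with $n\ge 8$ vertices, nonnegative weights and maximum weighted degree $\Delta$, the gain is at most $4t\Delta/k$, and we prove a finer estimate whose degree term has the best possible coefficient. It follows that, for nonnegative weights, fixing $o(n)$ vertices does not change the worst-case ratio of the relaxation. For a strongly regular graph the gain is at most $7t\sigma/(n-2)$, where $\sigma$ is the excess of the Karisch–Rendl bound over the average weight of a $k$-section. This is tight up to the constant. On generalized quadrangles of order $(q,q^2)$, with $3\le k\le q+1$ and $t=o(q)$, the gain is at least $(1-o(1))t\sigma/n$, although the triangle and independent set inequalities gain nothing.

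**Keywords** Maximum section · Semidefinite programming · Quadratic assignment · Strongly regular graph · Generalized quadrangle

**Mathematics Subject Classification** 90C22 · 90C27 · 05E30

## 1 Introduction

In the maximum $k$-section problem one divides the $n=km$ vertices of a weighted graph into $k$ parts of size $m$, so that the edges between different parts have the largest possible total weight. The case $k=2$ is maximum bisection.

The standard semidefinite programming (SDP) bound for this problem, which we denote by $\mathrm{KR}$, is due to Karisch and Rendl [12], and for $k=2$ to Poljak and Rendl [15]. Sotirov [18] showed that it equals the bound obtained from the usual SDP relaxation of the quadratic assignment problem (QAP).

Following De Klerk and Sotirov [9], one may first assign a vertex to a part and then relax the remaining QAP. De Klerk, Pasechnik, Sotirov and Dobre [8] reduced the resulting program to matrices of order $O(n)$, and proved that it dominates $\mathrm{KR}$. They found it most useful on graphs with symmetry. For the Higman–Sims graph and $k=4$ it lowers the bound from 1100 to 1098, whereas the triangle and independent set inequalities have no effect. Van Dam and Sotirov [7] obtained further improvements by fixing two vertices. To our knowledge, the size of these improvements has only been studied numerically.

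In this paper we prove lower bounds on the value $\mathrm{SDP}(F)$ obtained by fixing an arbitrary set $F$ of $t$ vertices in all possible ways. Put $\nu=(m-1)/(n-1)$, and let $\sigma$ be $\mathrm{KR}$ minus the average weight of a $k$-section. For nonnegative weights and maximum weighted degree $\Delta$ we show that
$$\mathrm{KR}-\mathrm{SDP}(F)\le 2t\nu\Delta+\frac{3t\sigma}{n-2}.$$
For each $t$, examples with $m$ and $k$ large show that the coefficient 2 cannot be lowered.

One consequence is that fixing $o(n)$ vertices never improves the worst-case ratio of the relaxation. For bisection this ratio therefore remains at most $5/6$. In contrast, conditioning a Lasserre relaxation on a bounded number of vertices leads to the ratios $0.85$ [17] and $0.8776$ [3].

For strongly regular graphs we show that the gain is at most $7t\sigma/(n-2)$, for every $k$ and every $F$. We match this order of magnitude, for each $k\ge3$, on an infinite family of graphs. These graphs also show that the behaviour observed for the Higman–Sims graph occurs infinitely often.

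Without the constraints on the sizes of the parts, one could simply overwrite $t$ vertices in an SDP solution. Here the sizes have to be restored exactly, while preserving nonnegativity and positive semidefiniteness, and with a loss that does not grow with $k$. Exact cardinality constraints are a known obstacle in SDP lower bounds; Kothari, O'Donnell and Schramm [13] overcame it for random constraint satisfaction problems. Our construction applies to every feasible point of the Karisch–Rendl relaxation.

### 1.1 Outline

The relaxations are defined in Sect. 2. In Sect. 3 we introduce an averaging operation on matrices, which is used in Sect. 4 to construct feasible points. General graphs are treated in Sect. 5, graphs with symmetry in Sect. 6, and generalized quadrangles in Sect. 7.

### 1.2 Notation

We write $I$, $J$ and $e$ for the identity matrix, the all-ones matrix and the all-ones vector, and $\mathbf 1_U$ for the incidence vector of a set $U$. The trace inner product is $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. The principal submatrix of $M$ on $U$ is $M(U)$, and $M[U,U']=\sum_{u\in U,v\in U'}M_{uv}$.

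Throughout, $k,m\ge2$ and $|V|=n=km$. The weight matrix $W=(w_{uv})$ of the graph $G$ is real and symmetric with zero diagonal, and $w(G)=\sum_{u<v}w_{uv}$. In a uniformly random $k$-section, two given vertices share a part with probability $\nu=(m-1)/(n-1)<1/k$. The average weight of a $k$-section is thus $\mathrm{avg}=(1-\nu)w(G)$. The maximum weight is denoted by $\mathrm{OPT}$.

## 2 SDP relaxations of maximum k-section

### 2.1 The Karisch–Rendl bound and additional inequalities

The bound called $k\text{-}GP_{R2}$ in [8,12] is
$$\mathrm{KR}=\max\left\{w(G)-\tfrac12\langle W,X\rangle \;:\; \operatorname{diag}(X)=e,\ Xe=me,\ X\succeq0,\ X\ge0\right\}.\tag{1}$$
For a feasible $X$ we put $\bar X=X-I-\nu(J-I)$. The objective value of $X$ is then $\mathrm{avg}-\frac12\langle W,\bar X\rangle$. Since $I+\nu(J-I)$ is feasible,
$$\sigma:=\mathrm{KR}-\mathrm{avg}\ge0 .$$

The bound $k\text{-}GP_{R3}$ is obtained by adding to (1) the triangle inequalities $X_{uv}+X_{uz}\le 1+X_{vz}$, and the independent set inequalities $\sum_{\{u,v\}\subseteq U}X_{uv}\ge1$ for $|U|=k+1$.

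### 2.2 The bound with fixed vertices

Let $P=P_1\cup\dots\cup P_k$ be a set of $n$ positions, divided into parts of size $m$. Let $B_{ij}=1$ if $i$ and $j$ are distinct positions in the same part, and $B_{ij}=0$ otherwise. A bijection $\pi:V\to P$ defines a $k$-section of weight $w(G)-\sum_{u<v}w_{uv}B_{\pi(u)\pi(v)}$.

A *partial assignment* is an injection $\varphi:F\to P$ with $F\subseteq V$. We write
$$t=|F|,\qquad n'=n-t,\qquad V'=V\setminus F,\qquad P'=P\setminus\varphi(F).$$
The relaxation of the remaining QAP, in the form of Povh and Rendl [16], has a symmetric matrix variable $Y$ indexed by $V'\times P'$, and the constraints
$$\begin{gathered}\sum_i Y_{ui,ui}=1,\qquad \sum_u Y_{ui,ui}=1,\qquad Y_{ui,uj}=Y_{ui,vi}=0\quad(i\ne j,\ u\ne v),\\ \langle J,Y\rangle=n'^2,\qquad Y\ge0,\qquad Y\succeq0.\end{gathered}\tag{2}$$
Let $\mathrm{SDP}(\varphi)$ be the maximum, subject to (2), of
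$$w(G)-\sum_{\{u,v\}\subseteq F}w_{uv}B_{\varphi(u)\varphi(v)}-\sum_{z\in F,\,u\in V',\,i\in P'}w_{uz}B_{i\varphi(z)}Y_{ui,ui}-\tfrac12\langle W(V')\otimes B(P'),Y\rangle.\tag{3}$$
Let $\mathrm{SDP}(F)$ be the maximum of $\mathrm{SDP}(\varphi)$ over all $\varphi$ with domain $F$. This is an upper bound on $\mathrm{OPT}$. For $t=1$ it is the bound $SDP_{new}$ of [8]; see Theorems 3 and 4 there.

Let $\mathrm{avg}(\varphi)$ be the average weight of the bijections that extend $\varphi$. Averaging the corresponding rank one solutions of (2) gives a feasible point $Y_0$ of value $\mathrm{avg}(\varphi)$. Hence
$$\mathrm{SDP}(\varphi)\ge\mathrm{avg}(\varphi).\tag{4}$$
The mean of $\mathrm{avg}(\varphi)$ over all $\varphi$ with a given domain is $\mathrm{avg}$.

To bound $\mathrm{SDP}(\varphi)$ from above we will use the following standard interpretation of (2).

**Lemma 1** *If $Y$ satisfies (2), then there are square integrable real random variables $x_{vc}$ $(v\in V,\ c=1,\dots,k)$ such that:*

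1. *for $z\in F$, $x_{zc}$ equals 1 if $\varphi(z)\in P_c$, and 0 otherwise;*
2. *$\sum_c x_{vc}=1$ for all $v$, and $\sum_v x_{vc}=m$ for all $c$;*
3. *$\mathbb E\,x_{vc}^2=\mathbb E\,x_{vc}$ and $\mathbb E\,x_{uc}x_{vd}\ge0$ for all $u,v,c,d$.*

*Moreover, the matrix $X_{uv}=\sum_c\mathbb E\,x_{uc}x_{vc}$ is feasible for (1), with objective value (3). In particular, $\mathrm{SDP}(F)\le\mathrm{KR}$.*

*Proof* We may assume $n'\ge1$. Let $Y$ be the Gram matrix of vectors $g_{ui}$. The $n'$ vectors $\sum_i g_{ui}$ have length 1, and their sum has length $n'$. They are therefore all equal to one unit vector $g_0$. In the same way $\sum_u g_{ui}=g_0$ for all $i$.

Let $\zeta$ be a standard Gaussian vector in $g_0^\perp$, and put $\xi_{ui}=g_{ui}^T(g_0+\zeta)$. Then $\mathbb E\,\xi_{ui}\xi_{vj}=Y_{ui,vj}$ and $\mathbb E\,\xi_{ui}=Y_{ui,ui}$. All row and column sums of $(\xi_{ui})$ equal 1. Define $x_{vc}=\sum_{i\in P_c\cap P'}\xi_{vi}$ for $v\in V'$, and define $x_{zc}$ by property 1 for $z\in F$. The assertions follow by summation. □

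## 3 Removing indices from a matrix with zero row sums

Let $\mathcal H(U)$ be the space of symmetric matrices indexed by $U$ that have zero diagonal and zero row sums. Let $|U|=p\ge5$, $z\in U$ and $M\in\mathcal H(U)$. Deleting row and column $z$ of $M$ changes the row sums. We therefore delete a different index $y$, give $z$ the name $y$, and average over the $p-1$ choices of $y$. The result $T_zM$ is indexed by $U\setminus\{z\}$. It has zero diagonal, and
$$(T_zM)_{uv}=\frac{(p-3)M_{uv}+M_{uz}+M_{vz}}{p-1}\qquad(u\ne v).\tag{5}$$
The numerators in row $u$ add up to $-(p-3)M_{uz}+(p-2)M_{uz}-M_{uz}=0$. Thus $T_zM\in\mathcal H(U\setminus\{z\})$.

Now let $|U|=n$, and let $F\subseteq U$ have size $t$ with $n'=n-t\ge4$. Let $T_FM$ be obtained by applying $T_z$ for all $z\in F$ in turn. By construction, *$T_FM$ is an average of relabelled principal submatrices of $M$.*

Let $\Pi_FM$ be the orthogonal projection of $M(U\setminus F)$ onto $\mathcal H(U\setminus F)$. For $M\neq0$ put
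$$\theta_F(M)=\frac{n'-2}{n-2}\cdot\frac{\|\Pi_FM\|^2}{\|M\|^2}\in[0,1].$$

**Lemma 2** *Let $0\ne M\in\mathcal H(U)$. Then $T_FM$ does not depend on the order in which the indices are removed, and*
$$\langle M(U\setminus F),T_FM\rangle=\frac{n'-1}{n-1}\,\theta_F(M)\,\|M\|^2.\tag{6}$$
*If all rows of $M$ have the same norm, then $\theta_F(M)\ge1-3t/(n-2)$.*

*Proof* Write $M'=M(U\setminus F)$. For a vector $a$ indexed by $U\setminus F$, let $N_a$ have zero diagonal and off-diagonal entries $a_u+a_v$. Among the symmetric matrices with zero diagonal, the matrices $N_a$ form the orthogonal complement of $\mathcal H(U\setminus F)$. By (5) and induction, $T_FM=\tau M'+N_a$ for some $a$, where
$$\tau=\prod_{p=n'+1}^n\frac{p-3}{p-1}=\frac{(n'-1)(n'-2)}{(n-1)(n-2)}.$$
Hence $T_FM=\tau\,\Pi_FM$, which proves the first two assertions.

For the last assertion, write $M'-\Pi_FM=N_b$ and $\rho=M'e$. Then
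$$\|N_b\|^2=\langle M',N_b\rangle=2\rho^Tb,\qquad \|N_b\|^2=2(n'-2)\|b\|^2+2(e^Tb)^2 .$$
By the Cauchy–Schwarz inequality, $\|N_b\|^2\le2\|\rho\|^2/(n'-2)$.

Every row of $M$ has squared norm $\|M\|^2/n$, and $\rho_u=-\sum_{z\in F}M_{uz}$. Therefore $\|\rho\|^2\le t^2\|M\|^2/n$ and $\|M'\|^2\ge(1-2t/n)\|M\|^2$. It follows that
$$\frac{\|\Pi_FM\|^2}{\|M\|^2}\ge1-\frac{2t}{n}-\frac{2t^2}{n(n'-2)}=1-\frac{2t}{n}\cdot\frac{n-2}{n'-2}.$$
Thus $\theta_F(M)\ge1-t/(n-2)-2t/n$. □

## 4 A feasible point for the relaxation with fixed vertices

We apply this operation to the vertices and to the positions simultaneously. The matrix $\bar B=B-\nu(J-I)$ belongs to $\mathcal H(P)$. Its rows have equal norms, and $\|\bar B\|^2=n(n-1)\nu(1-\nu)$. By Lemma 2, the number $\theta=\theta_{\varphi(F)}(\bar B)$ satisfies
$$\max\left\{0,\,1-\frac{3t}{n-2}\right\}\le\theta\le1.\tag{7}$$

**Theorem 1** *Let $W$ be arbitrary, let $X$ be feasible for (1), and let $\varphi$ be a partial assignment with $n'\ge4$. Then*
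$$\mathrm{SDP}(\varphi)\ge\mathrm{avg}(\varphi)-\frac\theta2\,\langle W(V'),T_F\bar X\rangle .$$

*Proof* The entries of $X$ lie in $[0,1]$, and its eigenvalues lie in $[0,m]$. Since $m-1+\nu=n\nu$, the matrix $\bar X\in\mathcal H(V)$ has its entries in $[-\nu,1-\nu]$ and its eigenvalues in $[-(1-\nu),n\nu]$. The same holds for $\bar B$, because $B+I$ satisfies the constraints of (1).

Consequently $\bar X\otimes\bar B/(\nu(1-\nu))$ has all entries at least $-1$ and all eigenvalues at least $-n$. The matrix
$$H=\frac{T_F\bar X\otimes T_{\varphi(F)}\bar B}{\nu(1-\nu)}$$
is an average of relabelled principal submatrices of it. Hence
$$H\ge-J,\qquad H\succeq-nI.\tag{8}$$
Define
$$Y=Y_0+\frac{H}{n(n'-1)},\qquad\text{where}\quad Y_0=\frac{I\otimes I}{n'}+\frac{(J-I)\otimes(J-I)}{n'(n'-1)}$$
is the point used in (4).

We verify (2). The matrix $H$ has zero row sums, and $H_{ui,vj}=0$ whenever $u=v$ or $i=j$. Thus $Y$ satisfies the equations in (2). Its remaining entries are at least $(1/n'-1/n)/(n'-1)\ge0$. On the subspace $e^\perp\otimes e^\perp$ the matrix $Y$ acts as $(I+H/n)/(n'-1)$, which is positive semidefinite by (8). On the orthogonal complement $H$ vanishes, and $Y$ acts as $Y_0\succeq0$. So $Y$ is feasible.

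Since $Y$ and $Y_0$ have the same diagonal, the value (3) at $Y$ is
$$\mathrm{avg}(\varphi)-\frac{\langle W(V'),T_F\bar X\rangle\,\langle B(P'),T_{\varphi(F)}\bar B\rangle}{2n(n'-1)\nu(1-\nu)}.$$
In the second inner product we may replace $B$ by $\bar B$, because $J-I$ is orthogonal to $\mathcal H(P')$. By (6), this inner product equals $\theta\,n(n'-1)\nu(1-\nu)$. □

For $t=0$, Theorem 1 and Lemma 1 give the equivalence proved by Sotirov [18].

## 5 Comparison between the bounds for nonnegative weights

In this section $W\ge0$ and $\Delta=\max_u\sum_v w_{uv}$.

### 5.1 An upper bound on the gain

**Theorem 2** *If $W\ge0$, then every set $F$ of $t$ vertices satisfies*
$$\mathrm{KR}-\mathrm{SDP}(F)\le2t\nu\Delta+\frac{3t\sigma}{n-2}.\tag{9}$$
*For $n\ge8$ the right-hand side is at most $4t\Delta/k$.*

*Proof* If $n'\le3$, then $3t\ge n-2$, and (9) follows from (4). Assume $n'\ge4$.

Let $U\subseteq V$ have size $p\ge5$, and let $M\in\mathcal H(U)$ have all entries at least $-\nu$. Put
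$$g(M)=-\tfrac12\langle W(U),M\rangle=\nu\sum_{\{u,v\}\subseteq U}w_{uv}-\sum_{\{u,v\}\subseteq U}w_{uv}(M_{uv}+\nu).$$
When $M$ is replaced by $T_zM$, the first term decreases by at most $\nu\Delta$. By (5) and $M_{uv}+\nu\ge0$, the second sum increases by at most
$$\frac{\Delta}{p-1}\sum_{u\ne z}(M_{uz}+\nu)=\nu\Delta.$$
Thus $g(T_zM)\ge g(M)-2\nu\Delta$, and the entries of $T_zM$ are again at least $-\nu$.

For an optimal $X$ in (1) we obtain $g(T_F\bar X)\ge\sigma-2t\nu\Delta$. Theorem 1 and (7) now give
$$\mathrm{SDP}(\varphi)\ge\mathrm{avg}(\varphi)+\sigma-\frac{3t\sigma}{n-2}-2t\nu\Delta .$$
Averaging over $\varphi$ proves (9). Finally, $\mathrm{KR}\le w(G)$ implies $\sigma\le\nu\Delta n/2$, which gives the last assertion. □

Let $\rho_k$ be the infimum of $\mathrm{OPT}/\mathrm{KR}$ over all instances with $0\ne W\ge0$.

**Corollary 1** *Fix $k\ge2$ and a nonnegative function $t(n)=o(n)$. Over the same instances, the infimum of $\mathrm{OPT}/\min_{|F|\le t(n)}\mathrm{SDP}(F)$ equals $\rho_k$. For $k=2$ it is at most $5/6$.*

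*Proof* By Lemma 1 the infimum is at least $\rho_k$. Conversely, given $G$, let $G_b$ have weight matrix $W\otimes J_b$. The matrices $X\otimes J_b$ show that $\mathrm{KR}(G_b)\ge b^2\,\mathrm{KR}(G)$. Since $G_b$ has maximum weighted degree $b\Delta$, Theorem 2 shows that fixing $o(b)$ vertices lowers this bound by $o(b^2)$.

It remains to show that $\mathrm{OPT}(G_b)\le b^2\,\mathrm{OPT}(G)$, for which we use the pipage rounding of Ageev and Sviridenko [2]. A $k$-section of $G_b$ gives a nonnegative $n\times k$ matrix $(y_{vc})$ with row sums 1 and column sums $m$. Its weight is
$$b^2\sum_{u<v}w_{uv}\Big(1-\sum_c y_{uc}y_{vc}\Big).$$
If there are fractional entries, they contain a cycle in the bipartite graph of rows and columns. Add and subtract $\varepsilon$ alternately along this cycle. Each column on the cycle changes in two entries with opposite signs, so the weight is convex in $\varepsilon$. We can therefore make another entry integral without decreasing the weight. Repetition gives a $k$-section of $G$, as required.

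For $k=2$ we use a version of the three-component example of Guruswami et al. [11]. Take three disjoint stars with $a$ leaves each, where $a$ is odd. Assign to the centres three unit vectors with sum zero, and to each leaf the negative of the vector of its centre. If $Z$ is the Gram matrix, then $(J+Z)/2$ is feasible for (1), so $\mathrm{KR}=3a$. In a bisection, a star with $d$ uncut edges contributes $\pm(a-1-2d)$ to the difference between the two sides. Hence at least $(a-1)/2$ edges are uncut. Letting $a\to\infty$ gives $\rho_2\le5/6$. □

### 5.2 Sharpness of the degree term

The proof of Theorem 2 loses $\nu\Delta$ twice for each fixed vertex: once for its edges, and once for the place that it vacates. Both losses can be forced.

**Theorem 3** *Fix $t\ge1$ and $m\ge3$. For all sufficiently large $k$ there is an instance with $W\ge0$ and a set $F$ of $t$ vertices such that*
$$\mathrm{KR}-\mathrm{SDP}(F)\ge(2m-5)t,$$
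*while $\nu\Delta\to m-1$ and $\sigma/n\to0$ as $k\to\infty$.*

Letting $m$ grow, we see that for no $t$ can the coefficient 2 in (9) be lowered, even if the coefficient 3 is increased.

*Proof* Put $a=16t(m-1)$ and $b=8a(m-1)$, and let $k>b$. Choose disjoint sets $K_0,\dots,K_{m-1}\subseteq V$ of size $b$. Choose $F\subseteq K_0$ of size $t$, and $S_j\subseteq K_j$ of size $a$ for $j\ge1$. Write
$$L=\bigcup_{j\ge1}K_j,\qquad S=\bigcup_{j\ge1}S_j,\qquad C=K_0\cup L,\qquad R=V\setminus C.$$
The following pairs of distinct vertices are *heavy* edges, of weight $2m+4t$:

- the pairs inside a set $K_j$ with $j\ge1$;
- the pairs inside $S$;
- the pairs with one vertex in $F$ and the other in $C\setminus S$.

The pairs between $F\cup L$ and $R$ have weight 1, and all other weights are zero. As $k\to\infty$ we have $\Delta=n+O(1)$ and $\sigma\le\nu w(G)=O(1)$. This gives the two limits.

We first show that $\mathrm{KR}=w(G)$. Define vectors $y_0=\mathbf 1_F-(t/b)e$ on $K_0$ and $y_j=\mathbf 1_{S_j}-(a/b)e$ on $K_j$. Put
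$$\alpha=\frac{b}{(b-a)^2}\le\frac4b,\qquad\beta=\frac{b}{a(b-t)}\le\frac2a .$$
Let the symmetric matrix $X(C)$ have diagonal blocks $I$, and off-diagonal blocks
$$\frac Jb+\beta\,y_0y_j^T\ \text{ on }K_0\times K_j,\qquad \frac Jb-\alpha\,y_iy_j^T\ \text{ on }K_i\times K_j\qquad(i,j\ge1,\ i\ne j).$$
These blocks have row and column sums 1, and they are nonnegative because $t\le a\le b/2$. They vanish on $F\times(K_j\setminus S_j)$ and on $S_i\times S_j$, respectively.

Without the terms containing $\alpha$ and $\beta$, the matrix $X(C)$ is positive semidefinite, and it acts as the identity on the span of the $y_j$. The omitted terms form a matrix supported on that span, of spectral norm at most
$$\alpha a(m-1)+\beta\sqrt{ta(m-1)}\le\tfrac12+\tfrac12 .$$
Thus $X(C)\succeq0$. The direct sum of $X(C)$ and $k-b$ copies of $J_m$ is feasible for (1) and vanishes on all edges. Hence $\mathrm{KR}=w(G)$.

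Now take any $\varphi$ with domain $F$ and any $Y$ satisfying (2). From here on, let $x$ and $X$ be as in Lemma 1. Let $\eta$ be the sum of $X_{uv}$ over the heavy edges. Let $\eta_S$ and $\eta_j$ be the corresponding sums inside $S$ and inside $K_j$. We must show that
$$X[F,R]+X[L,R]+(2m+4t)\eta\ge(2m-5)t.\tag{10}$$

Let $z\in F$ with $\varphi(z)\in P_c$, and put $\xi=\sum_{v\in S}x_{vc}$. By Lemma 1,
$$\mathbb E\,\xi=X[\{z\},S],\qquad\mathbb E\,\xi^2\le\mathbb E\,\xi+2\eta_S.\tag{11}$$
From $\mathbb E(\xi-1)^2\ge0$ we obtain $\mathbb E\,\xi\le1+2\eta_S$. All other pairs in $C$ that contain $z$ are heavy, so $X[\{z\},C\setminus\{z\}]\le1+2\eta$. Hence
$$X[F,R]\ge t(m-2-2\eta),\qquad X[F,L]\le t(1+2\eta).\tag{12}$$

Next put $C'=C\setminus F$, $\ell_j=X[K_j,F\cup R]$ and $\ell=\sum_{j\ge1}\ell_j$. For $j\ge1$ we have
$$X[K_j,K_j]=b+2\eta_j,\qquad X[K_j,C']=mb-\ell_j,\qquad X[C',C']\le m(mb-t)-\ell.$$
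Evaluating the quadratic form of $X$ at $m\mathbf 1_{K_j}-\mathbf 1_{C'}$ gives
$$0\le2m^2\eta_j+2m\ell_j-mt-\ell.$$
Summing over $j\ge1$ yields $(m+1)\ell\ge m(m-1)t-2m^2\eta$. Therefore $\ell\ge(m-2)t-2m\eta$, and by (12),
$$X[L,R]=\ell-X[F,L]\ge(m-3)t-2(m+t)\eta.$$
Together with the first inequality in (12), this proves (10). □

## 6 The gain for symmetric graphs

The quantity $\sigma/n$ can be much smaller than $\nu\Delta$. For graphs with enough symmetry, the degree term in (9) is not needed.

**Theorem 4** (i) *For arbitrary real weights, the mean of $\mathrm{KR}-\mathrm{SDP}(F)$ over all sets $F$ of size $t$ is at most $7t\sigma/(n-2)$. In particular, fixing one vertex of a vertex-transitive weighted graph gains at most $7\sigma/(n-2)$.*

(ii) *Let $W=\pm A$, where $A$ is the adjacency matrix of a strongly regular graph. Then every partial assignment of $t$ vertices satisfies*
$$\mathrm{SDP}(\varphi)\ge\mathrm{avg}(\varphi)+\Big(1-\frac{7t}{n-2}\Big)\sigma.\tag{13}$$
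*Hence $\mathrm{KR}-\mathrm{SDP}(F)\le7t\sigma/(n-2)$ for every set $F$ of size $t$.*

The choice $W=-A$ covers minimum $k$-section.

*Proof* By (4) we may assume $n'\ge4$. Let $X$ be optimal in (1), and put $g_F=-\frac12\langle W(V'),T_F\bar X\rangle$.

(i) If $M\in\mathcal H(U)$ and $|U|=p$, then (5) gives
$$\sum_{z\ne u,v}(T_zM)_{uv}=\frac{(p-2)(p-3)-2}{p-1}M_{uv}=(p-4)M_{uv}.$$
Thus removing a uniformly random index multiplies the inner product with $W$ by $1-4/p$ in expectation. The mean of $g_F$ is therefore
$$\sigma\prod_{p=n'+1}^{n}\Big(1-\frac4p\Big)=\sigma\binom{n'}4\Big/\binom n4 .$$
The last ratio is the probability that a random 4-set avoids a given $t$-set, so it is at least $1-4t/n$. Now average Theorem 1, first over $\varphi$ and then over $F$. The mean of $\theta$ does not depend on $F$, and (7) gives the result.

(ii) Let $\kappa$ be the valency. As in [8, Theorem 7], we may take $X$ in the span of $I$, $A$ and $J$. Then $\bar X$ is a multiple of $\bar A=A-\frac{\kappa}{n-1}(J-I)$, and (6) gives
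$$\theta\,g_F=\theta\cdot\frac{n'-1}{n-1}\cdot\theta_F(\bar A)\cdot\sigma .$$
The first three factors lie in $[0,1]$. The rows of $\bar A$ have equal norms, so by Lemma 2 these factors fall short of 1 by at most $3t/(n-2)$, $t/(n-1)$ and $3t/(n-2)$, respectively. Theorem 1 now gives (13). □

Since (13) holds for each assignment separately, it also applies when the vertices are chosen adaptively. Consider a branching tree whose root is the empty assignment. Each inner node selects an unassigned vertex, and has one child for each part that is not yet full.

**Corollary 2** *Let $G$ be strongly regular with $\sigma>0$. If every leaf $\varphi$ of such a tree satisfies $\mathrm{SDP}(\varphi)\le\mathrm{KR}-\varepsilon\sigma$, then the tree has at least $(6k/7)^{\varepsilon(n-2)/7}$ leaves.*

*Proof* A uniformly random $k$-section determines a leaf $\varphi$, and $\mathbb E\,\mathrm{avg}(\varphi)=\mathrm{avg}$. Let $d$ be the minimum of $(n-2)/7$ and the depth of this leaf. By (4) and (13), $\mathbb E\,d\ge\varepsilon(n-2)/7$.

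At depth $j\le n/7$, each child has conditional probability at most $m/(n-j)\le7/(6k)$. So each leaf has probability at most $(7/(6k))^{d}$. The entropy of the random leaf is therefore at least $\log(6k/7)\,\mathbb E\,d$. It is also at most the logarithm of the number of leaves. □

Without symmetry, one well chosen vertex can remove almost all of $\sigma$.

*Example 1* Fix $m\ge3$ and let $k\to\infty$. Let $G$ be the disjoint union of a clique on a set $S$ of $m^2$ vertices, and a star with centre $z$ and set of leaves $R$.

Let $X$ have unit diagonal, vanish on the edges, and equal $(m-1)/m^2$ between $z$ and $S$. Give it one constant value between $S$ and $R$, and another between distinct vertices of $R$, so that $Xe=me$. Both values are positive and $O(1/n)$. On the vectors that are constant on $S$ and on $R$, the eigenvalues of $X$ tend to $1\pm(m-1)/m$ and $m$. The other eigenvalues tend to 1. Thus $\mathrm{KR}=w(G)$ for large $k$, and $\sigma=\nu w(G)\to m-1$.

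Now fix $z$. In the notation of (11), the objective value is $w(G)-(m-1-\mathbb E\,\xi+\eta_S)$. From $\mathbb E(\xi-\frac32)^2\ge0$ we get $\mathbb E\,\xi-\eta_S\le\frac98$. The gain is therefore at least $m-1-\frac98$.

## 7 The bounds for generalized quadrangles

A generalized quadrangle of order $(q,q^2)$ has $q+1$ points on each line and $q^2+1$ lines through each point. A point outside a line is collinear with exactly one point of that line. Such quadrangles exist for every prime power $q$. The collinearity graph is strongly regular, with order, valency and restricted eigenvalues
$$n=(q+1)(q^3+1),\qquad\kappa=q(q^2+1),\qquad r=q-1,\qquad s=-(q^2+1);$$
see [14]. Let $A$ be its adjacency matrix, and let $E_s$ be the orthogonal projector onto the eigenspace of $s$. Comparing eigenvalues shows that
$$Z:=I-\frac1qA+\frac1{q^2}(J-I-A)=\gamma E_s,\qquad\gamma=\frac{(q+1)^2}{q}.$$

We need the classical fact that one of the Krein parameters vanishes, in the form given by Cameron, Goethals and Seidel [5]. Each point has $q^4$ non-neighbours, so
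$$\sum_vZ_{uv}^3=1-\frac{q^2+1}{q^2}+\frac1{q^2}=0.$$
If $Z$ is the Gram matrix of vectors $p_v$, it follows that $\sum_vp_v\otimes p_v\otimes p_v$ has norm zero. Hence
$$\sum_v y_v\,y'_v\,y''_v=0\qquad\text{for all }y,y',y''\text{ in the range of }E_s.\tag{14}$$
It is known that this forces a nontrivial set of points whose centred incidence vector lies in that range to contain half of the points; see [4,6]. The second part of the next theorem is a quantitative version of that argument, which uses only the moments available in Lemma 1.

**Theorem 5** *Let $G$ be the collinearity graph of a generalized quadrangle of order $(q,q^2)$, and let $k$ be a divisor of $n$ with $3\le k\le q+1$.*

(i) *The bound $k\text{-}GP_{R3}$ equals $\mathrm{KR}$. This remains true after adding every linear inequality in $X$ that is valid for all $k$-sections and involves at most $q/(k-1)$ vertices.*

(ii) *Every set $F$ of $t\ge1$ vertices satisfies*
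$$\frac{1}{\big(1+9\sqrt{t/q}\big)^2}\cdot\frac{t\sigma}{n}\ \le\ \mathrm{KR}-\mathrm{SDP}(F)\ \le\ \frac{7t\sigma}{n-2}.$$

For a given $k\ge3$ the hypotheses hold for every prime $q\equiv-1\pmod k$, and hence infinitely often. The additional inequalities in (i) are the analogues of the exact subgraph constraints of [1]. Gaar and Pucher [10] studied such constraints, together with the fixing of a vertex, for stable sets in Paley graphs.

*Proof* If $X$ is feasible for (1), then $X-J/k$ is positive semidefinite, has zero row sums, and has trace $n(1-1/k)$. By the spectral decomposition of $A$, the objective value of $X$ is
$$\Big(1-\frac1k\Big)\frac{n(\kappa-s)}2-\frac{r-s}2\,D,\qquad\text{where } D=\langle I-E_s,\,X-J/k\rangle\ge0.\tag{15}$$
The matrix $X^*=J/k+(1-1/k)Z$ has $D=0$. Its entry on an edge is $(q+1-k)/(kq)\ge0$. Its entry on a non-edge is larger, and lies in $[1/q,1/2]$. Thus $X^*$ is feasible and optimal, and
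$$\sigma=\Big(1-\frac1k\Big)\frac n2\Big(|s|-\frac\kappa{n-1}\Big)\le\Big(1-\frac1k\Big)\frac{n(r-s)}2.\tag{16}$$

(i) The matrix $X^*$ satisfies the triangle inequalities, since its off-diagonal entries lie in $[0,1/2]$.

For the independent set inequalities, note that $k\neq q$, because $n\equiv1\pmod q$. If $k\le q-1$, the sum of $X^*$ over the pairs in a $(k+1)$-set is at least
$$\frac{(k+1)(q+1-k)}{2q}=1+\frac{(k-1)(q-1-k)}{2q}\ge1.$$
If $k=q+1$, it suffices to show that any $q+2$ points contain at least $q$ non-collinear pairs. Otherwise the non-collinearity graph on these points has at least three components. Three points from different components are pairwise collinear, so they lie on a line. Each remaining point is collinear with at least two of them, so it lies on the same line. This is impossible, since a line has $q+1$ points.

Finally, take $\ell\le q/(k-1)$ vertices, and write $X^*_{uv}=1/k+\delta_{uv}$ for $u\ne v$. Then $\ell|\delta_{uv}|\le1/k$. Split the pairs of these vertices into $\ell$ matchings, allowing an empty one, and choose one matching uniformly at random. Assign the two vertices of each matched pair to parts with uniform marginals, so that they agree with probability $1/k+\ell\delta_{uv}$. Do this independently for the different pairs, and assign the unmatched vertices uniformly and independently.

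In the resulting distribution, $u$ and $v$ share a part with probability $X^*_{uv}$. Since $\ell\le m$, every outcome extends to a $k$-section. Hence $X^*$ satisfies every valid inequality on these vertices.

(ii) The upper bound is Theorem 4. For the lower bound, take any $\varphi$ with domain $F$ and any feasible $Y$, and let $x$ and $X$ be as in Lemma 1. By (15) and (16), it suffices to prove that
$$D\ge\frac{(1-1/k)\,t}{(1+9\sqrt{t/q})^2}.\tag{17}$$
The right-hand side is at most $q/81$, so we may assume $D\le\gamma$.

Define random vectors $f_c=(x_{vc}-1/k)_{v\in V}$ and $h_c=(I-E_s)f_c$, with entries $f_{vc}$ and $h_{vc}$. Put $D_c=\mathbb E\|h_c\|^2$. Since $X-J/k=\sum_c\mathbb E\,f_cf_c^T$, we have $D=\sum_cD_c$. Lemma 1 also gives
$$\mathbb E\,f_{vc}^2=\Big(1-\frac2k\Big)\mathbb E\,f_{vc}+\frac{k-1}{k^2}\le1.\tag{18}$$

Choose $z\in F$ with $\sum_c\mathbb E\,h_{zc}^2\le D/t$. Let $y$ be column $z$ of $Z$, and put $a_c=\mathbb E\,(E_sf_c)_z$. Then
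$$e^Ty=0,\qquad |y_v|\le1,\qquad\|y\|^2=\gamma,\qquad\mathbb E\,y^Tf_c=\gamma a_c.$$
By (14), $\sum_vy_v(f_{vc}-h_{vc})^2=0$. Taking expectations, and using (18) and the Cauchy–Schwarz inequality, we obtain
$$\Big(1-\frac2k\Big)\gamma\,|a_c|=\Big|\,\mathbb E\sum_vy_v\big(2f_{vc}h_{vc}-h_{vc}^2\big)\Big|\le2\sqrt{\gamma D_c}+D_c\le3\sqrt{\gamma D_c}.$$
Since $k\ge3$ and $\gamma>q$, the vector $a=(a_c)$ satisfies $\|a\|\le9\sqrt{D/q}$.

The vertex $z$ is fixed, so $(f_{zc})_c$ is a constant vector of length $\sqrt{1-1/k}$. Moreover $\mathbb E\,h_{zc}=f_{zc}-a_c$. Therefore
$$\sqrt{D/t}\ \ge\ \Big(\sum_c(f_{zc}-a_c)^2\Big)^{1/2}\ \ge\ \sqrt{1-1/k}-9\sqrt{D/q},$$
which is equivalent to (17). □

For comparison, the Higman–Sims graph with $k=4$ has $\sigma/n=8/3$, and the gain reported in [8] is 2.

## 8 Conclusion

We have proved a converse to the domination theorem of [8], for any number of fixed vertices. For nonnegative weights the degree term of our estimate is best possible, and fixing $o(n)$ vertices leaves the worst-case ratio of the Karisch–Rendl bound unchanged. On strongly regular graphs, the largest possible gain from one fixed vertex is of order $\sigma/n$ for each $k\ge3$. The optimal asymptotic constant lies between 1 and 7; we have not determined it.
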